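# A Short Convergence Proof for the Distributed Subgradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence rate theorem of Nedić and Ozdaglar for the distributed subgradient method with a constant stepsize. The weights are doubly stochastic, with diagonal and nonzero entries bounded away from zero, and every cut of the time-varying network is crossed at bounded intervals. As in the original theorem, the subgradients are bounded, an optimal solution exists, and the initial estimates have norm at most the stepsize times the subgradient bound. We replace the analysis of transition matrices by a single induction, which bounds the total deviation of each set of agents from the network average. The resulting constants are polynomial in the number of agents and are no larger than the original ones.

## 1 Introduction

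Many network problems ask $m$ agents to minimize a sum of convex functions when each agent knows only one term. In the method of Nedić and Ozdaglar [10], an agent repeatedly averages its estimate with those of its current neighbors and takes a subgradient step for its own term. Their main theorem (Proposition 3 of [10]) makes two assertions. The estimates stay within a constant multiple of the stepsize $\alpha$ from their mean, and their time averages are optimal up to an error $O(1/(\alpha k)+\alpha)$ after $k$ iterations. The second assertion follows from the first by a standard calculation, so the difficulty lies in the first.

The proofs known to us begin by showing that averaging alone converges geometrically. The proof in [10] does this through products of weight matrices, following Tsitsiklis [13]. The shortest version that we know, whose averaging part is presented by Nedić, Olshevsky, and Rabbat [9, Section II], has four steps. A reachability argument shows that long products are positive. A positive stochastic matrix is shown to contract the spread of a vector. This contraction is iterated over blocks of time. Finally, the effects of all past subgradient steps are summed. The constants obtained in this way are exponential in $m$. Nedić, Olshevsky, Ozdaglar, and Tsitsiklis [7, 8] obtain polynomial constants from a longer analysis of the sample variance. The recent one-step analysis of gradient tracking by Alghunaim [1] takes contraction over a time window as a hypothesis.

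In this paper, we prove the first assertion directly, without any of these four steps. We show by induction on time that the deviations from the mean, summed over a set $S$ of agents, have norm at most a constant times $|S|(m-|S|)$. While nothing enters $S$, this sum changes only through the subgradient steps. When something does enter, averaging turns the sum into an expected sum over a random set of mean size $|S|$, and the variance of that size pays for the subgradient steps. The argument uses no matrix products, paths, limits, or geometric series. We recover the full theorem of [10], under weaker network assumptions and with smaller constants.

Our argument combines ideas from several sources. Closest in form are the load balancing results of Anshelevich *et al.* [2] and Berenbrink *et al.* [3], where an induction on time bounds the load of every set of nodes by a function of its size. Concave bounds on the mass of sets go back to Lovász and Simonovits [5], and random sets of preserved mean size underlie the evolving sets of Morris and Peres [6]. Our random set is one step of a voter model, for which concave potentials are a standard tool (see Berenbrink *et al.* [4] and Rocha Avila *et al.* [12]). Waiting for a cut to be crossed, and then gaining $\eta/2$ with $\eta$ the least positive weight, also occurs in [8, Lemmas 2 and 4]. Our contribution is to combine these ideas into the induction of Lemma 1, which we have not found elsewhere. The optimization calculation in Section 4 is the usual one (see Polyak [11], and [10]). No result from these works is used in our proofs.

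Section 2 sets out the model, and Section 3 contains the induction. Section 4 derives the convergence theorem from it, and Section 5 closes the paper.

**Basic Notation and Notions:**

We write $x'y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $|S|$ for the size of a set $S$. A nonnegative square matrix is *doubly stochastic* if each row and each column sums to 1. The set $\partial F(\bar x)$ of *subgradients* of a convex function $F:\mathbb R^n\to\mathbb R$ at $\bar x$ consists of the vectors $s$ with

$$F(x)\ge F(\bar x)+s'(x-\bar x)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Numbered statements of [10] refer to its version of August 16, 2007.

## 2 Multi-agent Model

We first describe how the agents communicate and then what they compute.

### 2.1 Information Exchange Model

The set of agents is $V=\{1,\dots,m\}$, with $m\ge2$. At time $k=0,1,\dots$, agent $i$ gives weight $a^i_j(k)$ to the estimate of agent $j$. We say that a set $S\subseteq V$ is *entered at time $k$* if $a^i_j(k)>0$ for some $i\in S$ and $j\notin S$.

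**Assumption 1** *(Doubly Stochastic Weights)* There is a scalar $\eta>0$ such that, for every $k$, the matrix $[a^i_j(k)]$ is doubly stochastic, and all its diagonal entries and nonzero entries are at least $\eta$.

**Assumption 2** *(Cut Connectivity)* There is an integer $B\ge1$ such that every set $S\ne\emptyset,V$ is entered at least once in any $B$ consecutive times.

Both conditions follow from the network hypotheses of [10, Proposition 3], with the same $\eta$ and $B$. There, communication is mutual, and each agent has planned weights $p^i_j(k)\ge\eta$ that sum to 1 over $j$. For $j\ne i$, the weight $a^i_j(k)$ is $\min\{p^i_j(k),p^j_i(k)\}$ if the two agents communicate and zero otherwise. The rest of the unit weight goes to $a^i_i(k)$. The matrix is therefore symmetric with unit row sums, and $a^i_i(k)\ge p^i_i(k)\ge\eta$, which gives Assumption 1. Moreover, [10] requires a strongly connected graph, each of whose edges is used in any $B$ consecutive times. Some edge of this graph leads into any given $S\neq\emptyset,V$, which gives Assumption 2.

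### 2.2 Optimization Model

The agents seek to minimize $f=\sum_{i=1}^m f_i$ over $\mathbb R^n$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex. Let $f^*$ be the optimal value and $X^*$ the set of minimizers. With a stepsize $\alpha>0$, the method is

$$x^i(k+1)=\sum_{j=1}^m a^i_j(k)\,x^j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x^i(k)). \tag{2}$$

Let $y(k)=\frac1m\sum_{i=1}^m x^i(k)$. Averaging Eq. (2) over $i$ under Assumption 1 gives

$$y(k+1)=y(k)-\frac{\alpha}{m}\sum_{j=1}^m d_j(k). \tag{3}$$

Thus $y(k)$ is the sequence that [10] obtains from its "stopped" model. The remaining two assumptions are those of [10].

**Assumption 3** *(Bounded Subgradients)* There are a scalar $L>0$ and subgradients $g_j(k)\in\partial f_j(y(k))$ such that $\|d_j(k)\|\le L$ and $\|g_j(k)\|\le L$ for all $j$ and $k$.

**Assumption 4** *(Existence of a Minimizer)* We have $X^*\neq\emptyset$.

## 3 Boundedness of the Subset Sums $Z_k(S)$

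We wish to bound the deviations $z^i(k)=x^i(k)-y(k)$. To obtain a statement that can be proved by induction, we bound all of the sums

$$Z_k(S)=\sum_{i\in S}z^i(k),\qquad S\subseteq V.$$

**Lemma 1** *(Subset Bound)* Let Doubly Stochastic Weights and Cut Connectivity hold [cf. Assumptions 1 and 2]. Suppose that $\|d_i(k)\|\le L$ and $\|x^i(0)\|\le\alpha L$ for all $i$ and $k$, and put $K=2\alpha LmB/\eta$. Then

$$\|Z_k(S)\|\le K\,|S|\,(m-|S|)\qquad\text{for all }k\ge0\text{ and }S\subseteq V. \tag{4}$$

**Proof.** Since $Z_k(\emptyset)=Z_k(V)=0$, we may take $S\ne\emptyset,V$. Let $w_j(r)=\sum_{i\in S}a^i_j(r)$. Double stochasticity gives $0\le w_j(r)\le1$ and $\sum_j w_j(r)=|S|$. Let $c_i=1-|S|/m$ for $i\in S$, and $c_i=-|S|/m$ otherwise. By Eqs. (2) and (3),

$$Z_0(S)=\sum_{i}c_i\,x^i(0),\qquad Z_{r+1}(S)=\sum_{j}w_j(r)\,z^j(r)-\sum_{i}c_i\,\alpha d_i(r). \tag{5}$$

Both sums involving $c_i$ have norm at most $\alpha Lm$, because $|c_i|\le 1$. If $S$ is not entered at time $r$, then $w_j(r)=0$ for $j\notin S$, and hence $w_j(r)=1$ for $j\in S$. In that case, Eq. (5) gives

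$$\|Z_{r+1}(S)\|\le\|Z_r(S)\|+\alpha Lm. \tag{6}$$

We now argue by induction on $k$, assuming (4) for all sets at all earlier times. If $S$ is not entered before time $k$ (in particular, if $k=0$), then $k+1\le B$, and Eqs. (5) and (6) give $\|Z_k(S)\|\le\alpha LmB\le K$, as required.

Otherwise, let $r<k$ be the last time at which $S$ is entered. Then $k-r\le B$. Using Eq. (5) at time $r$ and Eq. (6) thereafter, we obtain

$$\|Z_k(S)\|\le\Big\|\sum_j w_j(r)\,z^j(r)\Big\|+\alpha LmB. \tag{7}$$

Form a random set $T$ by including each agent $j$ independently with probability $w_j(r)$. Then $\mathbb E|T|=|S|$, and the sum in Eq. (7) is $\mathbb E\,Z_r(T)$. By the triangle inequality and the induction hypothesis,

$$\|\mathbb E\,Z_r(T)\|\le K\,\mathbb E\big[|T|(m-|T|)\big]=K|S|(m-|S|)-K\operatorname{Var}|T|. \tag{8}$$

Choose $i\in S$ and $j\notin S$ with $a^i_j(r)>0$. Then

$$\eta\le a^i_j(r)\le w_j(r)\le1-a^j_j(r)\le1-\eta,$$

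so that $\operatorname{Var}|T|\ge w_j(r)(1-w_j(r))\ge\eta/2$. Hence $K\operatorname{Var}|T|\ge\alpha LmB$, and Eqs. (7) and (8) yield (4). ■

## 4 Convergence of the Subgradient Method

The performance of the method is measured at the time averages

$$\hat y(k)=\frac1k\sum_{h=0}^{k-1}y(h),\qquad \hat x^i(k)=\frac1k\sum_{h=0}^{k-1}x^i(h),\qquad k\ge1.$$

Parts (a) and (b) of the next proposition give the estimates with our constant. Part (c) recovers Proposition 3 of [10] as stated there.

**Proposition 1** Let Doubly Stochastic Weights, Cut Connectivity, Bounded Subgradients, and Existence of a Minimizer hold [cf. Assumptions 1–4]. Let the estimates be generated by Eq. (2), with $\max_j\|x^j(0)\|\le\alpha L$, and put

$$C_0=\frac{m(m-1)B}{\eta}.$$

(a) For all $i$ and all $k\ge0$,

$$\|y(k)-x^i(k)\|\le2\alpha LC_0.$$

(b) For all $k\ge1$,

$$f(\hat y(k))\le f^*+\frac{m\,\mathrm{dist}^2(y(0),X^*)}{2\alpha k}+\frac{\alpha L^2}{2}\,m(1+8C_0).$$

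If, in addition, each $f_j$ has a subgradient $\hat g_{ij}(k)$ at $\hat x^i(k)$ of norm at most $\hat L_1$, then

$$f(\hat x^i(k))\le f^*+\frac{m\,\mathrm{dist}^2(y(0),X^*)}{2\alpha k}+\frac{\alpha L^2}{2}\,m(1+8C_0)+2\alpha m\hat L_1LC_0.$$

(c) The estimates in (a) and (b) remain valid with $C$ in place of $m(1+8C_0)$ and $C_1$ in place of the other occurrences of $C_0$, where $B_0=(m-1)B$ and

$$C_1=1+\frac{m}{1-(1-\eta^{B_0})^{1/B_0}}\cdot\frac{1+\eta^{-B_0}}{1-\eta^{B_0}},\qquad C=1+8mC_1.$$

**Proof.** (a) Take $S=\{i\}$ in Lemma 1, and note that $K(m-1)=2\alpha LC_0$.

(b) Let $x^*$ be the point of the closed set $X^*$ nearest to $y(0)$. We apply Eq. (1) to $d_j(h)$ and then to $g_j(h)$. Together with part (a), this gives

$$\begin{aligned}
d_j(h)'(y(h)-x^*)&\ge f_j(x^j(h))-f_j(x^*)-d_j(h)'z^j(h)\\
&\ge f_j(y(h))-f_j(x^*)+(g_j(h)-d_j(h))'z^j(h)\\
&\ge f_j(y(h))-f_j(x^*)-4\alpha L^2C_0.
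\end{aligned}$$

The step in Eq. (3) has norm at most $\alpha L$. Expanding the square therefore gives

$$\|y(h+1)-x^*\|^2\le\|y(h)-x^*\|^2-\frac{2\alpha}{m}\big[f(y(h))-f^*\big]+\alpha^2L^2(1+8C_0).$$

We sum over $h=0,\dots,k-1$, drop the term $\|y(k)-x^*\|^2$, and multiply by $m/(2\alpha k)$. Since $f(\hat y(k))\le\frac1k\sum_{h=0}^{k-1} f(y(h))$ by convexity, the first estimate follows.

For the second, part (a) gives $\|\hat x^i(k)-\hat y(k)\|\le2\alpha LC_0$. Hence, by Eq. (1),

$$f(\hat x^i(k))\le f(\hat y(k))+\sum_{j=1}^m\hat g_{ij}(k)'(\hat x^i(k)-\hat y(k))\le f(\hat y(k))+2\alpha m\hat L_1LC_0.$$

(c) At some time, some agent gives weight at least $\eta$ both to itself and to another agent, so $\eta\le1/2$. Both denominators in $C_1$ lie in $(0,1)$. Thus

$$C_1\ge1+m\eta^{-B_0}\ge1+\frac{m\,2^{B_0-1}}{\eta}\ge1+\frac{mB_0}{\eta}=1+C_0,$$

and consequently $C\ge8m(1+C_0)\ge m(1+8C_0)$. ■

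This completes the proof of the theorem of [10], and we add two comments on its constants. First, Eq. (25) of [10] bounds $\|\sum_j d_j(k)\|^2$ by $\sum_j\|d_j(k)\|^2$, which fails when the subgradients are equal and nonzero. Our proof avoids that inequality, and part (c) shows that the estimates stated in Proposition 3 of [10] are nevertheless correct.

Second, the constant $C_0$ is of order $m^2B/\eta$. The constant $C_1$ is exponential in $mB$, and its replacement stated in [7, Theorem 1] is of order $m^3B/\eta$. The following example, similar to the one in [8, Section 3.3], shows that the order in part (a) cannot be improved under our assumptions.

**Example 1** Let $m$ be even, $\eta\le1/3$, $n=1$, and $x^i(0)=0$. Take $f_i(x)=-Lx$ for $i\le m/2$ and $f_i(x)=Lx$ otherwise, so that $y(k)=0$ for all $k$. At times divisible by $B$, agents $s$ and $s+1$ give each other weight $\eta$, for $s=1,\dots,m-1$. All other off-diagonal weights are zero. Assumptions 1–4 hold, and for $S_s=\{1,\dots,s\}$ we have

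$$Z_{(t+1)B}(S_s)-Z_{tB}(S_s)=\alpha LB\min\{s,m-s\}-\eta\big(x^s(tB)-x^{s+1}(tB)\big).$$

Sum over $s$ and average over $t=0,\dots,N-1$. By Lemma 1, the resulting left-hand side tends to zero as $N\to\infty$. The average of $x^1(tB)-x^m(tB)$ therefore tends to $\alpha LBm^2/(4\eta)$. Hence

$$\sup_{i,k}|x^i(k)-y(k)|\ge\frac{\alpha LBm^2}{8\eta},$$

which is within a factor of 16 of the bound in part (a).

## 5 Conclusions

We derived the convergence theorem of [10] from one induction over sets of agents, followed by the standard subgradient calculation. A bound on the disagreement is all that the theorem needs from the network, and this bound can be proved without first establishing a rate of convergence for averaging.

Two limitations of the argument suggest further questions:

- Double stochasticity is used to give the random set mean size $|S|$. The auxiliary results of [10] on products of matrices that are only stochastic are not needed for the theorem, and we have not reproved them. A weighted notion of size might extend Lemma 1 to such models.

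- The proof uses a single edge entering each set. Counting all entering edges increases the variance in Eq. (8), and may lead to similarly short proofs of bounds that reflect the topology of the network.

## References

[1] S.A. Alghunaim, *Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis*, arXiv:2608.16271, 2026.

[2] E. Anshelevich, D. Kempe, and J. Kleinberg, *Stability of load balancing algorithms in dynamic adversarial systems*, SIAM Journal on Computing **37** (2008), no. 5, 1656–1673.

[3] P. Berenbrink, T. Friedetzky, and R. Martin, *On the stability of dynamic diffusion load balancing*, Algorithmica **50** (2008), no. 3, 329–350.

[4] P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec, and F. Mallmann-Trenn, *Bounds on the voter model in dynamic networks*, Proceedings of ICALP, 2016; arXiv:1603.01895.

[5] L. Lovász and M. Simonovits, *The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume*, Proceedings of IEEE FOCS, 1990.

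[6] B. Morris and Y. Peres, *Evolving sets, mixing and heat kernel bounds*, Probability Theory and Related Fields **133** (2005), 245–266.

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, and J.N. Tsitsiklis, *Distributed subgradient methods and quantization effects*, Proceedings of IEEE CDC, 2008; arXiv:0803.1202.

[8] A. Nedić, A. Olshevsky, A. Ozdaglar, and J.N. Tsitsiklis, *On distributed averaging algorithms and quantization effects*, IEEE Transactions on Automatic Control **54** (2009), no. 11, 2506–2517; arXiv:0711.4179.

[9] A. Nedić, A. Olshevsky, and M.G. Rabbat, *Network topology and communication-computation tradeoffs in decentralized optimization*, Proceedings of the IEEE **106** (2018), no. 5, 953–976; arXiv:1709.08765.

[10] A. Nedić and A. Ozdaglar, *Distributed subgradient methods for multi-agent optimization*, Preprint, August 16, 2007; published in IEEE Transactions on Automatic Control **54** (2009), no. 1, 48–61.

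[11] B.T. Polyak, *Introduction to optimization*, Optimization Software, Inc., New York, 1987.

[12] T. Rocha Avila, H. Dell, and J. Lapinskas, *Temporal conductance and bounds on the voter model for dynamic networks*, arXiv:2606.13374, 2026.

[13] J.N. Tsitsiklis, *Problems in decentralized decision making and computation*, Ph.D. thesis, Massachusetts Institute of Technology, 1984.
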